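# Clusters or Mixed Memberships? Optimal Tests and a Sharp Threshold in the Mixed Membership sub-Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed membership estimator returns fractional weights even when every individual belongs to a single cluster. We determine when $n$ observations of $p$ features can show that memberships really are mixed, a question left open by Qing (2026). Let $\lambda$ be the signal strength, which is comparable to the squared distance between well-conditioned centres. For a fixed number of components and unknown heteroscedastic sub-Gaussian noise, the problem becomes solvable at $\lambda\asymp\max\{n^{-1/4},\sqrt{p/n}\}$. Above this level, the smallest detectable squared distance from a hard clustering is of order $n^{-1/2}\{\lambda^{-1}+(1+p/n)\lambda^{-2}\}$. A polynomial-time test attains this rate, and no test improves on it even under standard Gaussian noise. For two Gaussian components we locate the threshold sharply, at every aspect ratio. When $p\asymp n$, it lies at relative distance $n^{-1/4}$ above the spectral threshold, outside the usual critical window of width $n^{-1/3}$.

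## 1. Introduction

Whether a population consists of distinct types or of blends of types is a basic question about heterogeneous data. Geneticists ask whether a sample is admixed. Cell biologists ask whether cells fall into separate states or lie on transitions between them. The answer decides whether labels or fractional weights should be reported.

Both descriptions have an estimation theory. For the Gaussian mixture model, Löffler et al. (2021) obtained the optimal misclustering rate, and Ndaoud (2022) and Chen and Yang (2021) found the thresholds for exact recovery. Qing (2026) proposed the mixed membership sub-Gaussian model (MMSG) and a spectral estimator of its memberships. With a fixed number of well-conditioned components, that estimator is consistent when the centre distance satisfies $\Delta^2\gg\log d\cdot\max\{1,\sqrt{p/n}\}$, where $d=\max\{n,p\}$. The same paper lists the choice between the two models as an open problem.

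The closest work on this choice is by Dharmawan and Chin (2026). They study a scalar two-type model with Beta memberships and a different noise mechanism, prove sample size lower bounds by matching cumulants, and leave the case of many features unquantified. Rank constraints on moment arrays have been used to identify and count latent classes in fixed dimension (Allman et al., 2009; Kasahara and Shimotsu, 2014). Gassiat and Naulet (2026) study minimax estimation of the order of separated Gaussian mixtures. To our knowledge, no optimal rate or threshold was known for testing hard against mixed memberships in high dimensions.

Our contributions are as follows.

- We construct a test that needs only an upper bound on the noise level. Every entry of the data matrix may have its own unknown noise distribution.
- We prove matching upper and lower bounds on the detectable amount of mixing, with no logarithmic loss. Mixing can be detected even when $\Delta\to0$, where individual memberships cannot be estimated.
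- For two Gaussian components, the minimax risk tends to $0$ if $nq^4\to\infty$ and to $1$ if $nq^4\to0$, where $q=(\lambda^2-p/n)_+/(\lambda+\lambda^2)$. The lower bound reaches signal strengths at which the component is already visible in the spectrum.

Section 2 states the problem, Section 3 gives the tests, Section 4 contains the main results, and Section 5 concludes. All proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\|\cdot\|_{2\to\infty}$ for the largest row norm, and $\sigma_k$ for the $k$-th largest singular value. The map $\operatorname{offdiag}$ sets the diagonal of a matrix to zero, and $\otimes$ is the Kronecker product. Throughout, $\gamma=p/n$. Constants $c,C>0$ may change from line to line and do not depend on $n,p,\lambda$.

## 2. Model Specification

Fix $K\ge2$. Under the MMSG we observe
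$$X=P+E\in\mathbb R^{p\times n},\qquad P=\Theta\Pi^\top .$$
The columns of $\Theta\in\mathbb R^{p\times K}$ are the centres. The rows $\pi_i$ of $\Pi\in\mathbb R^{n\times K}$ are probability vectors. Individual $i$ is *pure* if $\pi_i$ is a standard basis vector, and each component has at least one pure individual.

The entries of $E$ are independent and centred, with a known bound on their sub-Gaussian norms. After rescaling, $\|E_{ji}\|_{\psi_2}\le2$. This covers standard Gaussian noise and binary data.

We use three parameters:
$$\beta(\Pi)=\frac{\sigma_K^2(\Pi)}{n/K},\qquad \lambda(P)=\frac{\sigma_K^2(P)}{n},\qquad \zeta(P)=\frac{\max\{\|P\|_{2\to\infty}^2,\|P^\top\|_{2\to\infty}^2\}}{\sigma_K^2(P)} .$$
They measure balancedness, signal strength, and the share of the signal in a single feature or individual. If $\Delta$ is the smallest distance between centres and $\kappa$ is the condition number of $\Theta$, then
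$$\frac{\beta\Delta^2}{2\kappa^2K}\le\lambda(P)\le\frac{\Delta^2}{2}.$$
Under the assumptions of Corollary 1 of Qing (2026), $\lambda(P)\asymp\Delta^2$ and $\zeta(P)=O(1/\min\{n,p\})$. We only need $\zeta(P)$ to be below a small constant.

**Definition 1.** The *mixedness* $\rho(\Pi)\ge0$ is given by
$$\rho^2(\Pi)=\min_{c_1,\dots,c_K\in\mathbb R^K}\ \frac1n\sum_{i=1}^n\min_k\|\pi_i-c_k\|^2 .$$

Thus $\rho(\Pi)=0$ exactly when all individuals are pure. The points $c_k$ are free because the centres are unknown.

Let $\mathcal M(\lambda,\beta_0,\zeta_0)$ be the set of all models above, noise laws included, with $\lambda(P)\ge\lambda$, $\beta(\Pi)\ge\beta_0$ and $\zeta(P)\le\zeta_0$. Within this set we test
$$H_0:\ \rho(\Pi)=0\qquad\text{against}\qquad H_1:\ \rho(\Pi)\ge\rho .$$
The minimax risk is
$$\mathcal R(\rho)=\inf_\phi\Big\{\sup_{H_0}\mathbb P(\phi=1)+\sup_{H_1}\mathbb P(\phi=0)\Big\},$$
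where randomized tests are allowed.

Some restriction on how the signal is spread is necessary when the noise is unknown. Let $G_0$ be uniform on $\{\pm1\}$, and let $G_1$ put masses $\frac14,\frac12,\frac14$ on $-\sqrt2,0,\sqrt2$. Their first three moments agree. Take three binary features with success probabilities $\frac12+\theta_jt_i$, where the $t_i$ are i.i.d. The data then have the same law under $G_0$ (two clusters) and $G_1$ (half of the individuals mixed), for every $n$.

## 3. Testing Procedure

Suppose first that there is no noise. Whiten the memberships by setting $u_i=(\Pi^\top\Pi/n)^{-1/2}\pi_i$, and define
$$T(\Pi)=\min_{\Lambda\in\mathbb R^{K^2\times K}}\frac1n\sum_{i=1}^n\|u_i\otimes u_i-\Lambda u_i\|^2 .$$
This is the gap in the multivariate kurtosis–skewness inequality (Móri et al., 1993), which for $K=2$ is Pearson's inequality. We need a stable form of its equality case.

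**Lemma 1.** *If all individuals are pure, then $T(\Pi)=0$. In general, $\rho^2(\Pi)\le4K^2\,T(\Pi)$.*

The index $T$ involves moments of order four. Since the noise moments are unknown, we form four independent views of each individual from disjoint sets of features. The views are learned on other individuals, using Gram matrices with the diagonal removed (Ndaoud, 2022; Abbe et al., 2022). Each view is a noisy image of $u_i$ under an unknown linear map, and the statistic is built so that these maps cancel.

**Algorithm 1 (Four-view test).** *Input:* $X$, $K$ and a constant $C_1$. View indices are taken modulo 4.

1. Assign each individual to $I$ or $I^c$, and each feature to one of $J_1,\dots,J_4$, independently and uniformly. Put $Y_b=X(J_b,I^c)$.
2. If $p\le n$, let $\hat V_b$ contain the $K$ leading eigenvectors of $\operatorname{offdiag}(Y_bY_b^\top)$. If $p>n$, let $\hat U_b$ contain those of $\operatorname{offdiag}(Y_{b+1}^\top Y_{b+1})$, and let $\hat V_b$ be an orthonormal basis of the column space of $Y_b\hat U_b$. "Leading" refers to the algebraically largest eigenvalues.
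3. For $i\in I$ put $y_i^b=\hat V_b^\top X(J_b,i)$ and $y_i^{ab}=y_i^a\otimes y_i^b$. Write $\bar{\mathbb E}$ for the average over $I$, and $C_{a,b}=\bar{\mathbb E}[y^ay^{b\top}]$.
4. Compute
$$R=\bar{\mathbb E}[y^{12}y^{34\top}]-\bar{\mathbb E}[y^{12}y^{3\top}]\,C_{1,3}^{-1}\,\bar{\mathbb E}[y^1y^{34\top}],$$
$$\hat T=\operatorname{tr}\big[(C_{1,3}\otimes C_{2,4})^{-1}R\big],\qquad \hat\tau^2=\max_b\big\|C_{b+2,b}^{-1}C_{b+2,b+1}C_{b,b+1}^{-1}\big\| .$$
5. Repeat with $I$ and $I^c$ exchanged. Reject $H_0$ if $\hat T>C_1(\hat\tau^2+\hat\tau^4)/\sqrt n$ in either run. A run with an undefined step does not reject.

For fixed $K$, the cost is $O(np\min\{n,p\})$. The algorithm does not use $\lambda$.

Splitting the data loses a constant factor of signal. To reach the sharp threshold for $K=2$ and standard Gaussian noise, we use a second test. For dimensions $p\times N$ and $z\ge\sqrt{pN}$, define the increasing functions
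$$F(z)=\sqrt{\frac{(z+p)(z+N)}{z}},\qquad Q(z)=\frac{z^2-pN}{z(z+N)} .$$
They are the classical formulas for the outlying singular value and the squared overlap of a spiked matrix (Benaych-Georges and Nadakuditi, 2012).

**Algorithm 2 (Spectral kurtosis test).** *Input:* $X$ and $\rho$.

1. Centre each row of $X$. Let $\hat\sigma$ be the largest singular value of the result and $y$ its right singular vector, scaled so that $\|y\|^2=n$.
2. With $N=n-1$, put $\hat q=Q\big(F^{-1}(\max\{\hat\sigma,\sqrt p+\sqrt N\})\big)$.
3. Reject $H_0$ if $\hat q>0$ and
$$\tilde T:=2+\hat q^{-2}\Big(\frac1n\sum_iy_i^4-3\Big)-\hat q^{-3}\Big(\frac1n\sum_iy_i^3\Big)^2>\frac{\rho^2}{32}.$$

## 4. Theoretical Guarantees

Fix $\beta_0\in(0,1/4]$ and put
$$r_n=\frac1{\sqrt n}\Big(\frac1\lambda+\frac{1+p/n}{\lambda^2}\Big).$$

**Theorem 1 (Upper bound).** *For every $\alpha\in(0,1)$ there are $\zeta_0,C_0,C_1,C_2>0$, depending only on $K,\beta_0,\alpha$, with the following property. If $\lambda\ge C_0\sqrt{p/n}$ and $\rho^2\ge C_2r_n$, then both error probabilities of Algorithm 1 are at most $\alpha$, uniformly over $\mathcal M(\lambda,\beta_0,\zeta_0)$.*

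**Theorem 2 (Lower bound).** *For every $\alpha\in(0,1)$ and $\zeta_0>0$ there are $c,N_0>0$, depending only on $K,\alpha,\zeta_0$, with the following property. If $\min\{n,p\}\ge N_0$, then $\mathcal R(\rho)\ge1-\alpha$ whenever*
$$\rho^2\le c\min\{1,r_n\},\qquad\text{or}\qquad \lambda\le c\sqrt{p/n}\ \text{ and }\ \rho^2\le c .$$
*This remains true if the noise is known to be standard Gaussian and $\kappa\le3$.*

Taking $\alpha=1/4$ in both theorems gives the minimax rate.

**Corollary 1.** *Let $\zeta_0$ be a sufficiently small constant, let $n$ and $p$ be sufficiently large, and put $\lambda_*=\max\{n^{-1/4},\sqrt{p/n}\}$.*

*(a) If $\lambda\ge C\lambda_*$, then $\inf\{\rho^2:\mathcal R(\rho)\le1/2\}\asymp r_n$.*

*(b) If $\lambda\le c\lambda_*$, then $\mathcal R(\rho)\ge3/4$ for all $\rho^2\le c$.*

For well-conditioned centres, $\lambda$ can be read as $\Delta^2$. The corollary then has three consequences.

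- **Testing needs less separation than estimation.** A fixed amount of mixing is detectable at $\Delta^2\asymp\lambda_*$. If $p\le\sqrt n$, this means $\Delta\asymp n^{-1/8}$.
- **Plugging in estimated memberships gives a much weaker guarantee.** The error bound of Qing (2026), where it applies, resolves $\rho^2$ only above $\log d/\Delta^2+p\log^2d/(n\Delta^4)$. This exceeds $r_n$ by a factor of order at least $\sqrt n\log d$.
- **Unknown noise costs only a constant.** The upper bound allows $np$ unknown noise laws, while the lower bound uses one known law.

For two Gaussian components the threshold can be located exactly.

**Theorem 3 (Sharp threshold).** *Let $K=2$, let the noise be standard Gaussian, and take $\zeta_0=\infty$. Fix $\rho\in(0,1/10]$. Let $n\to\infty$ with arbitrary $p=p_n\ge2$ and $\lambda=\lambda_n>0$, and put*
$$q=\frac{(\lambda^2-p/n)_+}{\lambda(1+\lambda)} .$$

*(a) If $nq^4\to\infty$, then both worst-case error probabilities of Algorithm 2 tend to $0$.*

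*(b) If $nq^4\to0$, then $\mathcal R(\rho)\to1$.*

Suppose that $p\asymp n$ and $\lambda=(1+\varepsilon)\sqrt{p/n}$. The transition in Theorem 3 is at $\varepsilon\asymp n^{-1/4}$. A spike separates from the noise spectrum earlier, at $\varepsilon\asymp n^{-1/3}$ (Baik et al., 2005; Bloemendal and Virág, 2013). Between these scales the data reveal a latent direction, but no test can tell whether the individuals form clusters along it.

Part (b) follows from a stronger fact. In this range, a two-cluster data matrix is asymptotically invariant under every rotation of the individuals.

**Proposition 1.** *Let $X=\sqrt z\,uv^\top+E\in\mathbb R^{p\times n}$, where $u,v,E$ are independent, $E$ is standard Gaussian, and $u$ is uniform on the unit sphere. Write $\mathbb P_R$ for the law of $X$ when $v$ is uniform on $\{\pm n^{-1/2}\}^n$, and $\mathbb P_S$ for its law when $v$ is uniform on the unit sphere. Let $m=\min\{n,p\}\to\infty$ and $z=(1+\varepsilon)\sqrt{np}$, where*
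$$m^{-0.3}\le\varepsilon\to0,\qquad \varepsilon\sqrt m=o(n^{1/4}).$$
*Then $\mathrm{TV}(\mathbb P_R,\mathbb P_S)\to0$.*

The proof uses a second moment reweighted by the spherical likelihood. This idea is due to Du and Huang (2026), who developed it for the Sherrington–Kirkpatrick model at its critical temperature. Here it has to work in a planted rectangular model, at any aspect ratio, and beyond the critical window.

## 5. Conclusion

We have found the minimax rate for testing hard against mixed memberships, an efficient test that attains it under unknown noise, and the sharp threshold for two Gaussian components.

Some questions remain. We have not determined the rate for vanishing $\rho$ in the band $c\sqrt{p/n}<\lambda<C_0\sqrt{p/n}$. The exact threshold within this band is open for $K\ge3$ and for unknown noise. We have also not optimized the dependence on $K$. Finally, this paper is theoretical, and practical use of Algorithm 1 would require a calibration of $C_1$.

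## Appendix A. Technical Proofs

### A.1. Proof of Lemma 1

If all individuals are pure, the $u_i$ take $K$ linearly independent values. A linear map then interpolates $u\otimes u$, so $T=0$.

In general, put $S=\Pi^\top\Pi/n$, and let $\bar\pi$ and $\bar u$ be the averages of the $\pi_i$ and $u_i$. Since $S\mathbf 1=\bar\pi$,
$$\langle u_i,\bar u\rangle=1,\qquad\|\bar u\|=1,\qquad\|u_i\|\ge1 .\tag{1}$$
Viewed as matrices, the least squares residuals are
$$g_i=u_iu_i^\top-\frac1n\sum_l\langle u_l,u_i\rangle u_lu_l^\top,\qquad T=\frac1n\sum_i\|g_i\|_{\rm F}^2 .$$
The third moment tensor is symmetric, so its terms cancel in the identity
$$u_j^\top g_i(u_j-u_i)+u_i^\top g_j(u_i-u_j)=-\langle u_i,u_j\rangle\|u_i-u_j\|^2 .$$
Call $i$ and $j$ *linked* if $|\langle u_i,u_j\rangle|\ge\|u_i\|\|u_j\|/K$. For a linked pair, the identity and (1) give
$$\|u_i-u_j\|\le K(\|g_i\|_{\rm F}+\|g_j\|_{\rm F}).$$

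Scan the individuals in increasing order of $\|g_i\|_{\rm F}$, and select each one that is not linked to an individual already selected. At most $K$ are selected. Otherwise $K+1$ unit vectors in $\mathbb R^K$ would have a strictly diagonally dominant Gram matrix. Every $u_i$ is therefore within $2K\|g_i\|_{\rm F}$ of one of at most $K$ points. Finally, $\pi_i=S^{1/2}u_i$ and $\|S\|\le1$, so $\rho^2\le4K^2T$. ∎

### A.2. Proof of Theorem 1

Call an event *likely* if its probability is at least $1-\alpha/100$. We use fewer than 100 such events over the two runs. Generic constants depend on $K,\beta_0,\alpha$ but not on $C_0\ge1$. Put $\tau^2=(\lambda+\gamma)/\lambda^2$. The assumption $\lambda\ge C_0\sqrt\gamma$ gives
$$\tau^2\le2\sqrt n/C_0,\qquad(\tau^2+\tau^4)/\sqrt n\le3r_n .\tag{2}$$

**Step 1: the splits.** Let $P=V\Sigma U^\top$ be the compact singular value decomposition. All rows of $U$ and $V$ have squared norm at most $\zeta_0$. Up to a common orthogonal map, the $u_i/\sqrt n$ are the rows of $U$. Write $T=T(\Pi)$, view the residuals $g_i$ as vectors, and put
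$$M_I=\frac1n\sum_{i\in I}u_iu_i^\top,\qquad\Gamma_I=\frac1n\sum_{i\in I}g_iu_i^\top=-\Gamma_{I^c}.$$
Summing variances over the independent assignments gives
$$\mathbb E\|M_I-\tfrac12\mathbf I\|_{\rm F}^2\le K\zeta_0,\qquad\mathbb E\|V_{J_b}^\top V_{J_b}-\tfrac14\mathbf I\|_{\rm F}^2\le K\zeta_0,\qquad\mathbb E\|\Gamma_I\|_{\rm F}^2\le\zeta_0T .$$
For small $\zeta_0$ it is therefore likely that
$$M_I,\,M_{I^c}\succeq\tfrac14\mathbf I,\qquad V_{J_b}^\top V_{J_b}\succeq\tfrac18\mathbf I\ \text{ for all }b,\qquad\|\Gamma_I\|_{\rm F}^2\le T/16 .\tag{3}$$
Fix such a split. By (1), $|I|/n=\bar u^\top M_I\bar u\ge1/4$, and likewise for $I^c$.

Let $T_I$ be the index $T$ of the submatrix $\Pi(I,:)$. Whitening on $I$ multiplies the $u_i$ by a matrix whose squared singular values are at least $|I|/n$. Hence
$$T_I\ge\frac{1}{4n}\min_\Lambda\sum_{i\in I}\|g_i-\Lambda u_i\|^2=\frac14\Big(\frac1n\sum_{i\in I}\|g_i\|^2-\operatorname{tr}\Gamma_IM_I^{-1}\Gamma_I^\top\Big).$$
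One half carries at least half of $\sum_i\|g_i\|^2$. By (3),
$$\max\{T_I,T_{I^c}\}\ge T/16 .\tag{4}$$

**Step 2: the views.** Put $S_b=P(J_b,I^c)$. By (3), $\sigma_K^2(S_b)\ge\sigma_K^2(P)/32\ge C_0\sqrt{np}/32$. For large $C_0$ and small $\zeta_0$, Lemma 2 therefore applies to $Y_b$ when $p\le n$ and to $Y_b^\top$ when $p>n$. We claim that, on likely events,
$$\sigma_K^2(\hat V_b^\top S_b)\ge cn/\tau^2 .\tag{5}$$
For $p\le n$ this follows directly from Lemma 2, because $\lambda\ge\tau^{-2}$.

Let $p>n$. By (3), $S_b^\top S_b\succeq S_{b+1}^\top S_{b+1}/8$. Lemma 2 then gives $\sigma_K(S_b\hat U_b)\ge s:=c\sqrt{n\lambda}$. Write $Y_b\hat U_b=S_b\hat U_b+Z$, and let $W$ be an orthonormal basis of the column space of $S_b$. The matrix $\hat U_b$ is independent of $Y_b$, so
$$\mathbb E\|Z\|_{\rm F}^2\le4Kp,\qquad\mathbb E\|W^\top Z\|_{\rm F}^2\le4K^2 .$$
It is thus likely that $\|Z\|\le C\sqrt p$ and $\|W^\top Z\|\le s/2$. Then $Y_b\hat U_b$ has rank $K$. For a unit vector $x$ and $r=\|S_b\hat U_bx\|\ge s$,
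$$\|\hat V_b^\top S_b\hat U_bx\|\ge\frac{\langle Y_b\hat U_bx,S_b\hat U_bx\rangle}{\|Y_b\hat U_bx\|}\ge\frac{r^2/2}{r+C\sqrt p}\ge\frac{s^2/2}{s+C\sqrt p}\ge\frac{c\sqrt n}{\tau}.$$
This proves (5).

**Step 3: the statistic.** Condition on $X(:,I^c)$. From now on $u_i$, the optimal $\Lambda$ and the residuals $g_i$ refer to $\Pi(I,:)$. Thus $\bar{\mathbb E}[uu^\top]=\mathbf I$, $\bar{\mathbb E}[gu^\top]=0$ and $\bar{\mathbb E}\|g\|^2=T_I$. By (3), $\|u_i\|^2\le4K/\beta_0$, so $\|\Lambda\|$ and $T_I$ are bounded.

The vectors $y_i^b$ are independent over $(i,b)$. Their means are $A_bu_i$ for $K\times K$ matrices $A_b$, and (3) gives
$$A_bA_b^\top=\frac1{|I|}\hat V_b^\top P(J_b,I)P(J_b,I)^\top\hat V_b\succeq\frac1{4n}\hat V_b^\top S_bS_b^\top\hat V_b .$$
By (5), $\tau_*:=\max_b\|A_b^{-1}\|\le C\tau$. Put $\nu=\tau_*+\tau_*^2$.

Replacing each $y^b$ by $A_b^{-1}y^b$ multiplies both $R$ and $C_{1,3}\otimes C_{2,4}$ by $(A_1\otimes A_2)^{-1}$ on the left and by $(A_3\otimes A_4)^{-\top}$ on the right. So $\hat T$ is unchanged, and we make this replacement. Now $y_i^b$ has mean $u_i$ and total variance at most $4K\tau_*^2$.

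We use the following identity. If $\xi,\xi'$ are independent vectors with means $a,a'$ and total variances $s,s'$, then
$$\mathbb E\|\xi\xi'^\top-aa'^\top\|_{\rm F}^2=\|a\|^2s'+\|a'\|^2s+ss' .\tag{6}$$
Put $e_i=y_i^{12}-\Lambda y_i^1$ and $f_i=y_i^{34}-\Lambda y_i^3$. These are independent, each with mean $g_i$ and total variance at most $C\nu^2$. The terms containing $\Lambda$ cancel in the Schur complement, so
$$R=\bar{\mathbb E}[ef^\top]-\bar{\mathbb E}[ey^{3\top}]\,C_{1,3}^{-1}\,\bar{\mathbb E}[y^1f^\top].$$
By (6) and Markov's inequality, the following bounds are likely:
$$\|C_{a,b}-\mathbf I\|\le\frac{C\nu}{\sqrt n}\quad(a\ne b),\qquad\big\|\bar{\mathbb E}[ef^\top]-\bar{\mathbb E}[gg^\top]\big\|\le\frac{C(\sqrt{T_I}\,\nu+\nu^2)}{\sqrt n},$$
$$\|\bar{\mathbb E}[ey^{3\top}]\|+\|\bar{\mathbb E}[y^1f^\top]\|\le\frac{C\nu(1+\tau_*)}{\sqrt n}.$$
By (2), $(1+\tau_*)^2\le C\sqrt n$, and $\nu/\sqrt n$ is as small as we wish when $C_0$ is large. The matrix $\bar{\mathbb E}[gg^\top]$ is positive semidefinite with trace $T_I$. Therefore
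$$|\hat T-T_I|\le\frac{T_I}{4}+\frac{C(\sqrt{T_I}\,\nu+\nu^2)}{\sqrt n}\le\frac{T_I}2+\frac{C\nu^2}{\sqrt n}.\tag{7}$$

**Step 4: the threshold.** In the original coordinates, the matrix defining $\hat\tau^2$ equals $A_b^{-\top}N_bA_b^{-1}$. Here $N_b$ is the same product in the normalized coordinates, so $\|N_b-\mathbf I\|\le1/2$. Hence $\tau_*^2/2\le\hat\tau^2\le3\tau_*^2/2$.

Under $H_0$ we have $T_I=T_{I^c}=0$, and by (7) neither run rejects if $C_1$ is large. Under $H_1$, Lemma 1, (2), (4) and (7) show that one run has
$$\hat T\ge\rho^2/(128K^2)-Cr_n .$$
Its threshold is at most $CC_1r_n$, so it rejects if $C_2$ is large. ∎

### A.3. Proof of Theorem 2

Given two priors, the risk is at least one minus the total variation distance between the two marginal laws, minus the probabilities that the priors miss their hypotheses. We bound total variation through $\chi^2$. For a random mean $M$ in standard Gaussian noise, compared with pure noise, $1+\chi^2=\mathbb E\exp\langle M,M'\rangle$, where $M'$ is an independent copy of $M$.

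**A common construction.** Put $\lambda'=4K\lambda$, $p_0=\lceil p/2\rceil$ and $n_0=n-(K-2)\lfloor n/K\rfloor$. Let $\theta$ be supported on the first $p_0$ features. Let $\mu_0,\mu_3,\dots,\mu_K$ have squared norm $\lambda'$ and be constant on disjoint supports, each consisting of $\lfloor p/(2K)\rfloor$ of the other features.

Take $h\in[1,\sqrt2]$ and $t\in[-h,h]^{n_0}$ attaining both endpoints. Use the centres $\mu_0+h\theta,\ \mu_0-h\theta,\ \mu_3,\dots,\mu_K$, and put
$$\pi_i=\Big(\frac{1+t_i/h}{2},\frac{1-t_i/h}{2},0,\dots,0\Big),\qquad i\le n_0 .$$
Each component $k\ge3$ receives $\lfloor n/K\rfloor$ pure individuals. Only the $p_0\times n_0$ block $X_0=\theta t^\top+E_0$ depends on $(\theta,t)$.

Every prior below satisfies
$$\frac{\lambda'}2\le\|\theta\|^2\le2\lambda',\qquad\|\theta\|_\infty^2\le\frac{\lambda'}{\sqrt p},\qquad\Big|\frac1{n_0}\sum_it_i\Big|\le0.1,\qquad\frac{\|t\|^2}{n_0}\ge0.9$$
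with probability tending to one as $\min\{n,p\}\to\infty$, uniformly in $\lambda$. On this event $\beta\ge1/4$, and the squared singular values of $\Theta$ lie in $[\lambda',8\lambda']$. Hence $\kappa\le3$, $\lambda(P)\ge\lambda$, and $\zeta(P)\le C(n^{-1}+p^{-1/2})\le\zeta_0$.

If $h=1$ and all $t_i=\pm1$, then $H_0$ holds. Suppose instead that $t$ takes three values at mutual distances at least $a\le2$, each at least $wn$ times, with $w\le1/(2K)$. Then $\Pi$ has $K+1$ distinct rows of frequency at least $w$ and mutual distances at least $a/2$. Among any $K$ points, none is closer than $a/4$ to at least one of these rows. Thus
$$\rho^2(\Pi)\ge wa^2/16 .\tag{8}$$

**Case 1: $\lambda\le c_1\sqrt\gamma$.** We use the usual second moment bound for spiked matrices, as in Banks et al. (2018). Give $\theta$ independent uniform entries $\pm\sqrt{\lambda'/p_0}$. Draw the $t_i$ independently from $G_0$ under the null and from $G_1$ under the alternative. By (8), the alternative has $\rho^2\ge c$ with probability tending to one.

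For both priors, $\langle t,t'\rangle$ is sub-Gaussian with variance proxy $4n$. Relative to pure noise,
$$1+\chi^2=\mathbb Ee^{\langle\theta,\theta'\rangle\langle t,t'\rangle}\le\mathbb Ee^{\lambda'^2\langle t,t'\rangle^2/(2p_0)}\le(1-4n\lambda'^2/p_0)^{-1/2}.$$
Fix $c_1$ so small that both laws are within $\alpha/4$ of pure noise.

In the remaining cases $\gamma\le\lambda^2/c_1^2$, and $c_2$ is a small constant chosen after $c_1$.

**Case 2: $c_1\sqrt\gamma<\lambda\le1$.** Here $r_n\le C\lambda^{-2}n^{-1/2}$. We match moments, as in Wu and Yang (2020). Fix $\theta$ with equal entries and $\|\theta\|^2=\lambda'$. Draw the $t_i$ from $G_0$ under the null and from $(1-w)G_0+wG_1$ under the alternative, where
$$w=c_2\min\{1,\lambda^{-2}n^{-1/2}\}.$$
Since $nw\ge c_2\sqrt n$, (8) gives $\rho^2\ge cw$ with probability tending to one.

The sufficient statistics are $\sqrt{\lambda'}\,t_i+N(0,1)$. Let $f_j$ be their density under $G_j$, and $\varphi$ the standard normal density. We have $f_0\ge e^{-\lambda'/2}\varphi$, and the first three moments of $G_0,G_1$ agree. The Hermite expansion gives
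$$\int\frac{(f_1-f_0)^2}{f_0}\le e^{\lambda'/2}\sum_{k\ge4}\frac{(2\lambda')^k}{k!}\le C\lambda^4 .$$
For the whole sample, $1+\chi^2\le\exp(Cnw^2\lambda^4)\le\exp(Cc_2^2)$.

**Case 3: $\lambda>\max\{1,c_1\sqrt\gamma\}$.** Here $r_n\le C/\sqrt n$. Put $\delta^2=c_2r_n$. Fix a sign vector $s\in\{\pm1\}^{n_0}$ that is as balanced as possible, and pair the individuals within each sign. Let $w$ equal $\pm(1,-1)$ on each pair, with independent uniform signs, and $0$ on the at most two unpaired individuals.

Take $t=s$ under the null and $t=s+\delta w$ under the alternative. Then $\rho^2\ge c\delta^2$ by (8). Also $w\perp s$, and $D=\langle w,w'\rangle$ is sub-Gaussian with variance proxy $2n$.

If $\lambda\ge\gamma$, fix $\theta$ as in Case 2. Since $r_n\le3/(\lambda\sqrt n)$,
$$1+\chi^2=\mathbb Ee^{\delta^2\lambda'D}\le e^{n\delta^4\lambda'^2}\le e^{Cc_2^2}.$$

If $\lambda<\gamma$, then $r_n\le3\gamma/(\lambda^2\sqrt n)$. Draw $\theta\sim N(0,a\mathbf I_{p_0})$ with $a=\lambda'/p_0$. The vector $X_0s$ has the same law under both priors. The rest of $X_0$, its restriction to $s^\perp$, is pure noise under the null and has mean $\delta\theta w^\top$ under the alternative. Therefore
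$$1+\chi^2=\mathbb E\exp(\delta^2D\langle\theta,\theta'\rangle),$$
where $\theta,\theta'$ are conditionally independent posterior draws given $X_0s$.

Unconditionally, the pairs $(\theta_j,\theta_j')$ are independent and centred Gaussian, with variances $a$ and covariance $\varrho=a^2n_0/(1+an_0)\le a^2n$. Writing $\theta_j\theta_j'$ as a difference of independent squares gives
$$\mathbb Ee^{x\theta_j\theta_j'}\le e^{x\varrho+2x^2a^2}\qquad(|x|a\le1/4).$$
This applies to $x=\delta^2D$, because $\delta^2na\le Cc_2/(\lambda\sqrt n)$. Thus $1+\chi^2\le\mathbb E\exp(b_1D+b_2D^2)$, where
$$b_1=p_0\delta^2\varrho\le Cc_2/\sqrt n,\qquad b_2=2p_0\delta^4a^2\le Cc_2/n .$$
By Cauchy–Schwarz and sub-Gaussianity, $\chi^2\le Cc_2$.

In Cases 2 and 3, a small $c_2$ makes the total variation distance at most $\alpha/2$. Taking $N_0$ large completes the proof. ∎

### A.4. Proof of Proposition 1

**Step 1: reweighting.** Let $\mathbb Q$ be the law of pure noise, and put
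$$\ell_v(X)=\mathbb E_u\exp(\sqrt z\,u^\top Xv-z/2).$$
This is an increasing function of $\|Xv\|$. Its averages $Z_R$ and $Z_S$ over the two priors on $v$ are the densities of $\mathbb P_R$ and $\mathbb P_S$ relative to $\mathbb Q$.

Choose $M\to\infty$ so slowly that $y_0:=M\varepsilon\sqrt m=o(n^{1/4})$, and let
$$\mathcal A=\{Z_S\ge1/m\}\cap\{\sigma_1(X)\le\sqrt p+\sqrt n+M\varepsilon^2\sqrt m\}.$$
We have $\mathbb P_S(Z_S<1/m)\le1/m$. With Lemma 3(d) and Markov's inequality, this gives $\mathbb P_S(\mathcal A)\to1$. The event $\mathcal A$ is invariant under right orthogonal transformations of $X$, so $\mathbb P_R(\mathcal A)=\mathbb P_S(\mathcal A)$.

Put $L=\mathbf 1_{\mathcal A}Z_R/Z_S$. Then $\mathbb E_SL\to1$ and $\mathrm{TV}(\mathbb P_R,\mathbb P_S)\le\mathbb E_S|1-L|$. It suffices to prove $\mathbb E_SL^2\le1+o(1)$.

By invariance, the quantity
$$k(y)=\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal A}\,\ell_v\ell_{v'}/Z_S\big]$$
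depends on the unit vectors $v,v'$ only through $y=\sqrt n\,|\langle v,v'\rangle|$. It is nonnegative and continuous. Let $y_R$ and $y_S$ be this overlap for two independent draws from the respective priors. Then
$$\mathbb E_SL^2=\mathbb Ek(y_R),\qquad\mathbb Ek(y_S)=\mathbb P_S(\mathcal A)\le1 .\tag{9}$$

**Step 2: $k$ is nondecreasing.** Let $v(\phi)$ run through the unit circle of a fixed plane, and put $f(\phi)=\ell_{v(\phi)}(X)$. Averaging over rotations of this plane gives, for $0\le\psi\le\pi/2$,
$$k(\sqrt n\cos\psi)=\mathbb E_{\mathbb Q}\Big[\frac{\mathbf 1_{\mathcal A}}{Z_S}\cdot\frac1\pi\int_0^\pi f(\phi)f(\phi+\psi)\,d\phi\Big].$$
The function $\|Xv(\phi)\|^2$ has the form $a+b\cos(2\phi-\phi_0)$ with $b\ge0$. The superlevel sets of $f$ are therefore concentric arcs of $\mathbb R/\pi\mathbb Z$. If one of two concentric arcs is shifted by $\psi\in[0,\pi/2]$, the length of their intersection is nonincreasing in $\psi$. Integrating over both levels proves the claim.

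**Step 3: small overlaps.** Let $\bar\Phi$ be the standard normal tail. A random sign has third cumulant zero, so Cramér's theorem (Petrov, 1975, Chapter VIII) gives
$$\mathbb P(y_R>r)=2\bar\Phi(r)\,e^{O(r^4/n)}\big(1+O((1+r)/\sqrt n)\big),\qquad0\le r\le y_0 .$$
The density of $y_S$ is $(1+o(1))\sqrt{2/\pi}\,(1-y^2/n)^{(n-3)/2}$. Uniformly on $[0,2y_0]$, this equals $(1+o(1))2\varphi(y)$. Since $y_0\to\infty$, it follows that
$$\mathbb P(y_R>r)\le(1+o(1))\,\mathbb P(y_S>r)$$
uniformly on $[0,y_0]$. By Step 2 and (9),
$$\mathbb Ek(y_R\wedge y_0)=k(0)+\int_0^{y_0}\mathbb P(y_R>r)\,dk(r)\le(1+o(1))\,\mathbb Ek(y_S\wedge y_0)\le1+o(1).\tag{10}$$

**Step 4: large overlaps.** Fix $v,v'$ with $y>y_0$. Let $u,u'$ be independent uniform unit vectors. Put $a=\langle u,u'\rangle$, $b=\langle v,v'\rangle$ and $x=\sqrt p\,|a|$. Given $u,u'$, let $\tilde{\mathbb P}$ be the law of $\sqrt z(uv^\top+u'v'^\top)+E$. A Gaussian change of measure gives
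$$k(y)\le m\,\mathbb E_{u,u'}\big[e^{zab}\,\tilde{\mathbb P}(\mathcal A)\big],\qquad z|ab|=(1+\varepsilon)xy .$$
We claim that, for large $m$,
$$e^{zab}\,\tilde{\mathbb P}(\mathcal A)\le\exp\Big\{\frac{1-\varepsilon}2(x^2+y^2)-\varepsilon y^2\Big\}.\tag{11}$$
This is clear if $ab\le0$. It is also clear if $x/y\notin[1/2,2]$, because then $xy\le\frac25(x^2+y^2)$.

In the remaining case, replace $(u',v')$ by $(-u',-v')$ if necessary so that $a,b>0$. Note that $\max\{a,b\}\ge y/(2\sqrt m)$ and
$$uv^\top+u'v'^\top=\tfrac12(u+u')(v+v')^\top+\tfrac12(u-u')(v-v')^\top .$$
Project the columns onto a hyperplane that contains $u+u'$ and is orthogonal to $u-u'$. This cannot increase $\sigma_1$. It leaves a $(p-1)\times n$ Gaussian matrix with one spike, of squared size
$$z'=z(1+a)(1+b)\le6\sqrt{(p-1)n}.$$
Its parameter in Lemma 3 satisfies
$$\delta'=1-\frac{\sqrt{(p-1)n}}{z'}\ge\frac{\max\{a,b\}}2\ge\frac{y}{4\sqrt m}\ge\frac{M\varepsilon}4 .$$
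Since $M\to\infty$ and $\varepsilon^2\sqrt m\ge m^{-0.1}$, eventually
$$\sqrt{p-1}+\sqrt n+\delta'^2\sqrt{m-1}/12\ \ge\ \sqrt p+\sqrt n+M\varepsilon^2\sqrt m .$$
Lemma 3(b) now gives
$$\tilde{\mathbb P}(\mathcal A)\le e^{-cy^3/\sqrt m}\le e^{-cM\varepsilon y^2}.$$
On the other hand, $x\le2y$ implies $(1+\varepsilon)xy\le\frac{1-\varepsilon}2(x^2+y^2)+4\varepsilon y^2$. So (11) holds once $cM\ge5$.

Both $x$ and $y_R$ are absolute values of sub-Gaussian variables with variance proxy $1$. Any such variable $\xi$ satisfies $\mathbb Ee^{(1-\varepsilon)\xi^2/2}\le\varepsilon^{-1/2}$. Hence
$$\mathbb E\big[k(y_R)\mathbf 1\{y_R>y_0\}\big]\le m\varepsilon^{-1}e^{-\varepsilon y_0^2}\le m^{1.3}e^{-m^{0.1}}\to0 .$$
Together with (9) and (10), this gives $\mathbb E_SL^2\le1+o(1)$. ∎

### A.5. Proof of Theorem 3

**Part (a).** All $O_P$ and $o_P$ terms are uniform over the class. Let $t$ be the first column of $\Pi$, standardized to have mean $0$ and mean square $1$. Put $m_j=n^{-1}\sum_it_i^j$. Up to an orthogonal map, $u_i=(1,t_i)$. Hence
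$$t_i^2\le2/\beta_0,\qquad T(\Pi)=m_4-m_3^2-1 .$$

Identify $\mathbf 1^\perp$ with $\mathbb R^N$. The centred matrix has the form in Lemma 3, with $v=t/\sqrt n$. By interlacing, $z\ge\sigma_2^2(P)\ge n\lambda$. Thus $Q:=Q(z)\ge q\gg n^{-1/4}$.

In the notation of that lemma, $\delta\sqrt m$ is bounded away from zero. This is clear if $\delta>1/2$. Otherwise $z\le2\sqrt{pN}$, and
$$Q\le2\delta z/(z+N)\le4\delta\sqrt{m/N}.$$

Choose the sign of $y$ so that $b=\langle y,t\rangle/n\ge0$. Lemma 3(a), (c) and Gaussian concentration give
$$F(z)-O_P(1)\le\hat\sigma\le F(z)-\sqrt N(b^2-Q)^2/8+O_P(1).$$
So $\hat\sigma=F(z)+O_P(1)$ and $b^2=Q+O_P(n^{-1/4})$. Differentiation shows that
$$F'=\frac{Q\sqrt N}{2z\sqrt{1-Q}},\qquad0\le Q'\le\frac2z,\qquad\text{and hence}\qquad0\le(Q^2)'\le\frac{8F'}{\sqrt N}.$$
Therefore $\hat q^2=Q^2+O_P(n^{-1/2})$. Both $b^2/Q$ and $\hat q/Q$ tend to $1$ in probability.

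By rotational invariance, $y=bt+\sqrt{1-b^2}\,w$, where $w$ is uniform on the sphere of radius $\sqrt n$ in $\{\mathbf 1,t\}^\perp$. We can write $w=a_0(g-a_1\mathbf 1-a_2t)$, where $g$ is standard Gaussian and $a_0-1$, $a_1$, $a_2$ are $O_P(n^{-1/2})$. Hence, for $j+k\le4$,
$$\frac1n\sum_it_i^jw_i^k=m_j\,\mathbb Eg_1^k+O_P(n^{-1/2}).$$
Expanding the powers of $y_i$ gives
$$\frac1n\sum_iy_i^3=b^3m_3+O_P(n^{-1/2}),\qquad\frac1n\sum_iy_i^4-3=b^4(m_4-3)+O_P(n^{-1/2}).$$
Since $Q^2\sqrt n\to\infty$, we obtain $\tilde T=T(\Pi)+o_P(1)$. By Lemma 1, $T(\Pi)=0$ under $H_0$ and $T(\Pi)\ge\rho^2/16$ under $H_1$. This proves (a).

**Part (b).** Use the memberships of Section A.3 with $K=2$. Now let $\theta$ be supported on the first $p-1$ features, and let $\mu_0$ be supported on the last one, with $\|\mu_0\|=\|\theta\|$. Then
$$P^\top P=\|\theta\|^2(\mathbf 1\mathbf 1^\top+tt^\top).$$
After passing to a subsequence, either $n\lambda^4\to0$ or $n\lambda^4\ge c>0$.

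In the first case, fix $\theta$ with $\|\theta\|^2=2\lambda$, and draw the $t_i$ from $G_0$ or from $G_1$. By (8), these priors satisfy their hypotheses with probability tending to one. The calculation in Case 2 of Section A.3 gives $1+\chi^2\le e^{Cn\lambda^4}\to1$.

In the second case,
$$(1-\gamma/\lambda^2)_+=q(1+1/\lambda)\to0 .$$
So $p\ge n\lambda^2/2$ eventually, and $m=\min\{n,p-1\}\to\infty$. Put $\delta_0=(\lambda/\sqrt\gamma-1)_+$, which tends to zero. If $\delta_0>0$, then $1/\lambda\le\sqrt{n/p}$. For large $n$ it follows that
$$\delta_0\le q(1+\sqrt{n/p})\le2q\sqrt{n/m},$$
and therefore $\delta_0\sqrt m=o(n^{1/4})$. Proposition 1 thus applies in dimensions $(p-1)\times n$, with
$$\varepsilon=2\delta_0+m^{-0.3},\qquad z=(1+\varepsilon)\sqrt{n(p-1)} .$$

Let $\theta=\sqrt{z/n}\,u$ with $u$ uniform on the unit sphere, and let $s$ be a uniform sign vector. Let $O$ rotate each of $\lfloor n/2\rfloor$ disjoint pairs of coordinates by $45^\circ$. Take $t=s$ under the null and $t=Os$ under the alternative.

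Each pair of $Os$ is $(\pm\sqrt2,0)$ or $(0,\pm\sqrt2)$, so about half of the individuals have membership $(\frac12,\frac12)$. By (8), the alternative has $\rho^2(\Pi)\ge1/40$ with probability tending to one. Under both priors, $\|t\|^2=n$ and the mean $\bar t$ is $O_P(n^{-1/2})$. With probability tending to one, $\beta\ge1/4$ and
$$\sigma_2^2(P)=z(1-|\bar t|)\ge(1+\delta_0)\sqrt{np}\ge n\lambda .$$

The last row of the data has the same law under both priors and is independent of the other rows. Those rows have law $\mathbb P_R$ under the null, and its image under $X\mapsto XO^\top$ under the alternative. This map preserves $\mathbb P_S$. The two laws are therefore within $2\,\mathrm{TV}(\mathbb P_R,\mathbb P_S)\to0$ of each other, and $\mathcal R(\rho)\to1$. ∎

## Appendix B. Technical Lemmas

**Lemma 2.** *Let $Y=S+Z\in\mathbb R^{a\times b}$, where $S$ has rank $K$ and $Z$ is noise as in Section 2. Put $s=\sigma_K(S)$. For each $\alpha'>0$ there is $C=C(K,\alpha')$ with the following property. If*
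$$\|S\|_{2\to\infty}^2\le s^2/100,\qquad s^2\ge C(a+\sqrt{ab}),$$
*then, with probability at least $1-\alpha'$, the $K$ leading eigenvectors $\hat W$ of $G=\operatorname{offdiag}(YY^\top)$ satisfy $\sigma_K(S^\top\hat W)\ge s/3$.*

*Proof.* Let $U$ contain the $K$ right singular vectors of $S$. Put $D=\mathbb EZZ^\top$, which is diagonal, and
$$\xi=2\|ZU\|^2+\|ZZ^\top-D\| .$$
We have $\mathbb E\|ZU\|_{\rm F}^2\le4Ka$. For a unit vector $x$, $\|Z^\top x\|^2$ is a sum of $b$ independent sub-exponential variables. Bernstein's inequality on a $1/4$-net of size $9^a$ gives $\mathbb E\|ZZ^\top-D\|\le C(a+\sqrt{ab})$. So $\xi\le s^2/20$ with probability at least $1-\alpha'$.

Since $SZ^\top=(SU)(ZU)^\top$,
$$\tfrac12SS^\top-\xi\mathbf I\preceq YY^\top-D\preceq\tfrac32SS^\top+\xi\mathbf I .$$
In particular, the diagonal entries of $YY^\top-D$ are at most $0.015s^2+\xi$ in absolute value. Removing them gives
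$$\tfrac12SS^\top-\tfrac18s^2\mathbf I\preceq G\preceq\tfrac32SS^\top+\tfrac18s^2\mathbf I .$$
By the left inequality, every unit vector $x$ in the span of $\hat W$ has $x^\top Gx\ge3s^2/8$. By the right inequality, $\|S^\top x\|^2\ge s^2/6$. ∎

**Lemma 3.** *Let $Y=\sqrt z\,uv^\top+E\in\mathbb R^{p\times N}$, with fixed unit vectors $u,v$, standard Gaussian $E$, and $z>\sqrt{pN}$. Put*
$$m=\min\{p,N\},\qquad\delta=1-\sqrt{pN}/z,\qquad\sigma_*=\sqrt p+\sqrt N .$$

*(a) $\mathbb E\sigma_1(Y)\ge F(z)-16/(\delta\sqrt m)-2$.*

*(b) If $m$ is large, $\delta\ge m^{-0.3}/2$ and $z\le6\sqrt{pN}$, then*
$$\mathbb P\big(\sigma_1(Y)\le\sigma_*+\delta^2\sqrt m/12\big)\le e^{-c\delta^3m}.$$

*(c) The following supremum is a 1-Lipschitz function of $E$, with expectation at most $F(z)+4$:*
$$\sup_{\|x\|=1}\Big\{\|Yx\|+\tfrac18\sqrt N\big(\langle x,v\rangle^2-Q(z)\big)^2\Big\}.$$

*(d) If $m$ is large and $m^{-0.3}/2\le\delta\le1/2$, then $\mathbb E(\sigma_1(Y)-\sigma_*)_+\le C\delta^2\sqrt m$.*

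*Proof.* Write $F=F(z)$. In (a), (b) and (d) we may transpose $Y$, so there we assume $p\ge N=m$.

**(a) and (b).** We use the bidiagonal model (Dumitriu and Edelman, 2002; Bloemendal and Virág, 2013) with a test vector, in the spirit of Ledoux and Rider (2010). Householder reduction started from $v$ turns $Y$ into an $m\times m$ upper bidiagonal matrix with the same singular values and independent entries. Its diagonal is $a_1=\|Yv\|$ and $a_k\sim\chi_{p-k+1}$ for $k\ge2$. Its superdiagonal is $b_k\sim\chi_{m-k}$.

Extend it to an infinite matrix $B$ by setting $a_k=\sqrt p$ for $k>m$ and $b_k=0$ for $k\ge m$. Then $\|B\|=\max\{\sigma_1(Y),\sqrt p\}$.

Let $B^\circ$ be the infinite bidiagonal matrix with $a_1^\circ=\sqrt{p+z}$, $a_k^\circ=\sqrt p$ for $k\ge2$, and $b_k^\circ=\sqrt m$. Put $\omega=1-\delta$, and let $w$ be the unit vector proportional to
$$\big(\sqrt{p/(p+z)},\ \omega,\ \omega^2,\ \dots\big).$$
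Direct substitution gives $B^{\circ\top}B^\circ w=F^2w$. Summing geometric series gives $\sum_kkw_k^2\le2/\delta$ and $\|w\|_\infty^2\le8\delta$.

Each random entry of $B$ is a 1-Lipschitz function of its own standard Gaussian vector, so its variance is at most $1$. Hence $(\mathbb Ea_k)^2\ge a_k^{\circ2}-k$ and $(\mathbb Eb_k)^2\ge m-k-1$. Put $\bar B=\mathbb EB$. The $(k,k)$ entry of $\bar B^\top\bar B$ is then at most $2k$ below that of $B^{\circ\top}B^\circ$. The $(k,k+1)$ entry is at most $3kF/\sqrt m$ below. Since $F\ge\sqrt m$,
$$\|\bar Bw\|^2\ge F^2-\frac{8F}{\sqrt m}\sum_kkw_k^2,\qquad\text{so}\qquad\mathbb E\|Bw\|\ge\|\bar Bw\|\ge F-\frac{16}{\delta\sqrt m}.$$
Part (a) follows, because $\|Bw\|\le\sigma_1(Y)+(\sqrt p-a_1)_+$ and $\mathbb E(\sqrt p-a_1)_+\le2$.

As a function of the underlying Gaussian variables, $\|Bw\|$ has Lipschitz constant at most $\sqrt2\|w\|_\infty\le4\sqrt\delta$. Therefore
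$$\mathbb P\Big(\|Bw\|\le F-\frac{16}{\delta\sqrt m}-x\Big)\le e^{-x^2/(32\delta)}.$$
Under the assumptions of (b),
$$F-\sigma_*=\frac{z\delta^2}{F+\sigma_*}\ge\frac{\delta^2\sqrt m}6 .$$
Take $x=\delta^2\sqrt m/24$, which exceeds $16/(\delta\sqrt m)$ for large $m$. Outside an event of probability $e^{-c\delta^3m}$,
$$\|B\|>\sigma_*+\delta^2\sqrt m/12>\sqrt p,$$
and then $\|B\|=\sigma_1(Y)$. This proves (b).

**(c)** Put $\Psi(r)=\sqrt{p+zr}+\sqrt{N(1-r)}$ on $[0,1]$. One checks that $\Psi(Q(z))=F$, $\Psi'(Q(z))=0$ and $\Psi''\le-\sqrt N/4$. Thus
$$\Psi(r)\le F-\sqrt N(r-Q(z))^2/8 .$$

The Sudakov–Fernique inequality says that, of two Gaussian processes with the same mean function, the one with smaller increment variances has the smaller expected supremum (Adler and Taylor, 2007, Theorem 2.2.3). For unit vectors $x',x$, it lets us replace $x'^\top Ex$ by $\langle g,x'\rangle+\langle h,x\rangle$, with independent standard Gaussian $g,h$. Put $g_1=\langle g,u\rangle$ and $h_1=\langle h,v\rangle$. For any continuous function $f$ we get
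$$\mathbb E\sup_{\|x\|=1}\{\|Yx\|+f(\langle x,v\rangle)\}\le\mathbb E\sup_{|b|\le1}\Big\{\|g+\sqrt z\,bu\|+h_1b+\|h\|\sqrt{1-b^2}+f(b)\Big\}.\tag{12}$$
The first three terms on the right sum to at most
$$\Psi(b^2)+|g_1|+|h_1|+(\|g\|-\sqrt p)_++(\|h\|-\sqrt N)_+ .$$
Each of the last four terms has mean at most $1$, which proves the bound on the expectation. The Lipschitz property is immediate.

**(d)** Take $f=0$ in (12), and use
$$\|g+\sqrt z\,bu\|\le\|g\|+\frac{2\sqrt z\,bg_1+zb^2}{2\|g\|},\qquad\sqrt{1-b^2}\le1-\frac{b^2}2-\frac{b^4}8 .$$
Put $A=|h_1|+\sqrt z|g_1|/\|g\|$ and $D=(z/\|g\|-\|h\|)_+$. Then
$$\mathbb E\sigma_1(Y)-\sigma_*\le\mathbb E\sup_b\Big\{A|b|+\frac{Db^2}2-\frac{\|h\|b^4}8\Big\}\le C\,\mathbb E\Big[\frac{A^{4/3}}{\|h\|^{1/3}}+\frac{D^2}{\|h\|}\Big].$$
Since $z=\sqrt{pm}/(1-\delta)\le2p$, in every fixed $L^r$ norm we have
$$A=O(1),\qquad D=O(1+\delta\sqrt m),\qquad\|h\|^{-1}=O(m^{-1/2}).$$
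It follows that $\mathbb E\sigma_1(Y)-\sigma_*\le C(m^{-1/6}+\delta^2\sqrt m)\le C\delta^2\sqrt m$.

Finally, $\sigma_1(Y)\ge a_1$ gives $\mathbb E(\sigma_*-\sigma_1(Y))_+^2\le Cm$. By (b) and Cauchy–Schwarz,
$$\mathbb E(\sigma_*-\sigma_1(Y))_+\le C\sqrt m\,e^{-cm^{0.1}}.$$
Adding the last two bounds on expectations proves (d). ∎
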